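# Optimal confidence for linear regression via volume and cluster sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a least squares problem in dimension $d$ whose inputs are known and whose labels are expensive. Dereziński and Warmuth used volume sampling to get expected loss $d+1$ times the optimum from $d$ labels, and $1+\epsilon$ times the optimum from $d^2/\epsilon$ labels. Later work reduced the second number to $(1+o(1))d/\epsilon$. We show that the same budget also controls the tail. With $(1+o(1))d/\epsilon$ adaptive queries, one estimator has expected loss at most $1+\epsilon$ times the optimum and exceeds the factor $1+t\epsilon$ with probability at most $e^{-t}$, for all $t$ in a growing range $[1,T]$. Both constants are optimal. Any non-adaptive method needs $\Omega(T/\log T)$ times as many labels for this guarantee.

We also determine the number of labels needed for factor $1+\epsilon$ with probability $1-\delta$. When the dimension and the number of labels per dimension are large, it is $(1+o(1))\,d\max\{1,\ln(1/\delta)\}/\ln(1+\epsilon)$.

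## 1 Introduction

Let $X\in\mathbb R^{d\times n}$ have rank $d$ and columns $x_i$, and let $y\in\mathbb R^n$ be an arbitrary fixed label vector. The loss $L(w)=\|X^\top w-y\|^2$ has minimizer $w^*$ and minimum $L^*$. We measure an estimate by its relative excess loss
$$R(w)=L(w)/L^*-1 .$$
If $L^*=0$, we set $R(w^*)=0$ and $R=\infty$ elsewhere. An algorithm knows $X$ and queries entries of $y$. It is *non-adaptive* if the set of queries does not depend on $y$. All our label budgets hold on every run.

Dereziński and Warmuth [1] draw a set $S$ of $d$ columns with probability proportional to $\det(X_S)^2$. Their main regression theorem says that the solution $w^*(S)$ of the subproblem has $\mathbb E\,R(w^*(S))\le d$. Averaging $k$ such solutions gives $d/k$. The best published bound for small $\epsilon$ reaches $\mathbb E\,R\le\epsilon$ with $(1+o(1))d/\epsilon$ labels [5]. For a single run, a bound on the mean gives only $P(R>t\epsilon)\le1/t$.

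We replace $1/t$ by $e^{-t}$ at no cost in the leading term. With $(1+o(1))d/\epsilon$ labels, Theorem 5 gives
$$\mathbb E\,R(\widehat w)\le\epsilon\qquad\text{and}\qquad P\big(R(\widehat w)>t\epsilon\big)\le e^{-t}\quad\text{for all }t\in[1,T],$$
whenever $1\le T=o(\min\{\sqrt d,1/\epsilon\})$.

Next, let $N(d,\epsilon,\delta)$ be the smallest budget with which $P(R(\widehat w)>\epsilon)\le\delta$ can be guaranteed for all $n$, $X$ and $y$. Theorem 6 shows that
$$N(d,\epsilon,\delta)=(1+o(1))\,d\,k^*,\qquad k^*=\frac{\max\{1,\ln(1/\delta)\}}{\ln(1+\epsilon)},$$
as $d,k^*\to\infty$ with $\epsilon$ bounded and $\delta$ bounded away from 1. This covers fixed $\delta$ with $\epsilon\to0$, and also fixed $\epsilon$ with $\delta\to0$. When both are small, the label counts compare as follows.

| Method | Labels for $P(R>\epsilon)\le\delta$ |
|---|---|
| Averaged volume sampling [1] and Markov's inequality | $d^2/(\epsilon\delta)$ |
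| Barrier sampling [5] and Markov's inequality | $(1+o(1))\,d/(\epsilon\delta)$ |
| Sparsification [4] and a median of repetitions [6] | $O(d\ln(1/\delta)/\epsilon)$ |
| Any non-adaptive method (Proposition 7) | at least $(2-o(1))\,d\ln(1/\delta)/\epsilon$ |
| Theorem 6, which is optimal | $(1+o(1))\,d\ln(1/\delta)/\epsilon$ |

The gain comes from the fact that large deviations of the error occur in few directions, and resampling one direction costs only about a $1/d$ fraction of the budget. The only risk we cannot remove is that the sample shows no trace of such a direction.

## 2 Related work

Dereziński, Warmuth and Hsu [2, 3] obtained unbiased estimators from $O(d\log d+d/\epsilon)$ labels by rescaling volume sampling. Chen and Price [4] proved that $\Theta(d/\epsilon)$ labels are necessary and sufficient at constant confidence. Dolbeault and Chkifa [5] obtained leading constant one in expectation, and we use their estimator as a subroutine. All these methods are non-adaptive.

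Confidence is usually raised by taking a metric median of independent runs. This idea is due to Nemirovski and Yudin and was developed by Hsu and Sabato [6]. It multiplies the budget by $O(\log(1/\delta))$. Musco, Musco, Woodruff and Yasuda [7] boost confidence in active $\ell_p$ regression, and show that simply solving a reweighted subproblem has polynomial dependence on $1/\delta$. They remark that the benefits of adaptive queries appear limited. Sabato and Munos [8] use adaptive stratification to improve distribution-dependent rates. Our gains hold in the worst case.

For estimating a scalar mean from independent samples, the sharp constant in front of $\ln(1/\delta)$ is 2 [9, 10], and no estimator is sub-Gaussian at all confidence levels when the variance is unknown [11]. Our non-adaptive lower bounds transfer these two obstructions to regression. The Gaussian lower bound sharpens the one in [4].

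Section 3.2 uses Thompson's adaptive cluster sampling [12], in which the neighbors of an unusual observation are observed as well. Our contribution there is the choice of neighborhoods and strata, and the tail bound. Lemma 2 is a high-probability form of Maurey's empirical method [13].

## 3 Estimators with light tails

After a change of basis we may assume $XX^\top=I$. Then $w^*=Xy$ and $L(w)=L^*+\|w-w^*\|^2$. Let $\ell_i=\|x_i\|^2$ be the leverage scores, and let $z_i=x_i/\sqrt{\ell_i}$. Sums over columns omit the zero columns.

Our algorithms find a small affine subspace that contains a good weight vector, and then fit within it. The fitting step combines known results.

**Lemma 1.** *There is an absolute constant $c$ with the following property. Let $\mathcal A\subseteq\mathbb R^d$ be an affine subspace of dimension at most $D$, and let $L_{\mathcal A}=\min_{\mathcal A}L$. For $a>0$ and an integer $h\ge1$, a procedure $\mathrm{Fit}(\mathcal A,a,h)$ queries at most $chD(1+1/a)$ labels and returns $w\in\mathcal A$ with*
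$$\mathbb E\,L(w)\le(1+a)L_{\mathcal A},\qquad P\big(L(w)>(1+u)L_{\mathcal A}\big)\le(a/u)^h\quad\text{for all }u>0 .$$

**Proof** Minimizing over $\mathcal A$ is a regression problem of dimension at most $D$. In dimension $D$, Theorem 1.1 of [5] gives an estimator that uses $m\ge D$ labels and has expected relative excess loss at most $\rho^{-1}(1-\rho^{-1/4})^{-7}$, where $\rho=(m+1)/D$. So $O(D(1+1/a))$ labels make this at most $a/72$.

Run $2h-1$ independent copies. Return the copy that is the center of the smallest ball containing $h$ of the copies. If $h$ copies lie within distance $b$ of the minimizer on $\mathcal A$, this ball has radius at most $2b$ and contains one of them. The output is then within distance $3b$.

Take $b^2=uL_{\mathcal A}/9$. By Markov's inequality and a union bound, the failure probability is at most $4^h(a/(8u))^h=(a/(2u))^h$. Integrating this gives the mean bound for $h\ge2$. For $h=1$ the mean bound is immediate. ∎

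### 3.1 Affine hulls of unbiased estimates

The average of unbiased estimates can have a heavy tail. Their affine hull, however, passes close to the target except with exponentially small probability.

**Lemma 2.** *Let $u_1,\dots,u_D$ be independent, with $\mathbb E\,u_j=w^*$ and $\mathbb E\|u_j-w^*\|^2\le\sigma^2$. For $x\ge1/D$,*
$$P\big(\operatorname{dist}^2(w^*,\operatorname{aff}(u_1,\dots,u_D))>x\sigma^2\big)\le e\,(1+x)^{1-D}.$$

**Proof** Let $\omega_j\sigma^2$ be the squared distance to the hull of the first $j$ points. Then $\omega_{j+1}\le\omega_j$. Moving from the nearest point a fraction $\omega_j/(1+\omega_j)$ of the way to $u_{j+1}$ shows that
$$\mathbb E[\omega_{j+1}\mid u_1,\dots,u_j]\le\omega_j/(1+\omega_j).$$
By Jensen's inequality and induction, $\mathbb E\,\omega_j\le1/j$. Also,
$$\mathbb E[\omega_{j+1}\mathbf 1_{\omega_{j+1}>x}]\le(1+x)^{-1}\,\mathbb E[\omega_j\mathbf 1_{\omega_j>x}].$$
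Starting from $j=\lceil1/x\rceil$, we get $P(\omega_D>x)\le(1+x)^{j-D}/(jx)\le e(1+x)^{1-D}$. ∎

### 3.2 Cluster sampling

Lemma 2 loses a constant factor in the probability, which matters at moderate confidence. The next estimator removes that loss.

Fix a weight vector $w_0$ and integers $k\ge1$ and $r\ge2$. Let
$$f=y-X^\top w_0,\qquad v=Xf=w^*-w_0,\qquad V=L(w_0)/k .$$
Put $\nu_i=k\ell_i$, $a_i=f_i/(k\sqrt{\ell_i})$ and $g_i=a_iz_i$. Then
$$\sum_i\nu_i=kd,\qquad\sum_i\nu_iz_iz_i^\top=kI,\qquad\sum_i\nu_ig_i=v,\qquad\sum_i\nu_ia_i^2\le V.\tag{1}$$
We write $\nu(B)=\sum_{i\in B}\nu_i$.

A *sample of rate $\beta$* contains an independent Poisson$(\beta\nu_i)$ number of copies of each column $i$. We call these copies *points*. The sum of vectors $h_i$ over such a sample has mean $\beta\sum_i\nu_ih_i$ and covariance $\beta\sum_i\nu_ih_ih_i^\top$.

**Cluster sampling**

1. Query a sample of rate $1/r$. Let $\theta$ be the $r$th largest $|a_i|$ in it, or $0$ if it has fewer than $r$ points. Call column $i$ *large* if $|a_i|>\theta$, and *small* otherwise.
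2. Query a fresh sample of rate $1/r$. Let $\widehat M=r\sum g_ig_i^\top$, summed over its small points. Let $H=\{i:z_i^\top\widehat Mz_i>\operatorname{tr}(\widehat M)/r\}$. Denote by $A$ the small columns outside $H$, and by $B$ the large columns outside $H$.
3. Draw a *pool*, which is an independent sample of rate $K=r^3$. *Mark* each pool point independently with probability $1/K$. Query the marked points and the pool points in $H$.
4. Call two pool points *neighbors* if $|z_i^\top z_j|\ge r^{-3}$. Whenever a queried pool point lies in $B$, query all its neighbors. Continue until no new point is reached.
5. Return
$$\widehat v=\sum_{\text{marked points in }A}g_i+\frac1K\sum_{\text{queried pool points in }H\cup B}g_i .$$

Membership in $H$ requires no further labels. Membership in $A$ or $B$ is known once a point is queried. The marked points form a sample of rate 1.

**Lemma 3.** *Apart from the marked points, cluster sampling queries at most $2kd/r+2r^{14}k$ labels in expectation. There is a sequence $\gamma_r\to0$, independent of $X,y,w_0$ and $k$, such that*
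$$P\big(\|\widehat v-v\|^2>(1+\gamma_r)\,tV\big)\le e^{-t}+\gamma_r\qquad\text{for all }t\ge1 .$$

**Proof** If $f=0$, then $B$ and $H$ are empty and $\widehat v=v$. Otherwise rescale so that $V=1$. We write $o_P(1)$ for variables that tend to zero in probability as $r\to\infty$, and $O_P(1)$ for variables bounded in probability. Both are uniform in $X,y,w_0,k$, because they come from moment bounds that depend only on $r$.

*The threshold.* The sum of $a_i^2$ over the first sample is at least $r\theta^2$, so $\mathbb E\,\theta^2\le r^{-2}$. Now lay out intervals of lengths $\nu_i/r$ on the half-line, in order of decreasing $|a_i|$, and generate the first sample from a unit-rate Poisson process. The intervals of all large columns precede the $r$th arrival, whose mean is $r$. Hence $\mathbb E\,\nu(B)\le r^2$.

*The cost.* Steps 1 and 2 cost $2kd/r$ in expectation. The second identity in (1) gives $\nu(H)\le rk$, so the pool has at most $r^4k$ points in $H$ on average. The same identity shows that the possible neighbors of any column have $\nu$-mass at most $r^6k$. So the expected number of ordered pairs of neighbors with first point in $B$ is at most $K^2\,\mathbb E\,\nu(B)\,r^6k\le r^{14}k$. This bounds the cost of step 4.

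*Splitting the error.* Write $\widehat v-v=\xi+\zeta-\mu-\mu'$, where
$$\xi=\sum_{\text{marked in }A}g_i-\sum_{i\in A}\nu_ig_i,\qquad \zeta=\frac1K\sum_{\text{pool in }H\cup B}g_i-\sum_{i\in H\cup B}\nu_ig_i .$$
Here $\mu$ and $\mu'$ are the sums of $g_i/K$ over the unqueried pool points in $B$ with $|a_i|\le r$ and $|a_i|>r$, respectively. We have $\mathbb E\|\zeta\|^2\le1/K$ and $\mathbb E\|\mu'\|\le\sum_{|a_i|>r}\nu_i|a_i|\le1/r$. So both norms are $o_P(1)$.

*The small columns.* Let $M=\sum_{i\text{ small}}\nu_ig_ig_i^\top$, let $M_A$ be the same sum over $A$, and let $V_A=\operatorname{tr}M_A\le1$. Given $\theta$, the matrix $\widehat M$ has mean $M$, and
$$\mathbb E\big[\|\widehat M-M\|_F^2\mid\theta\big]=r\sum_{i\text{ small}}\nu_ia_i^4\le r\theta^2.$$
The right side has mean at most $1/r$. Since $0\preceq M_A\preceq M$ and $A$ avoids $H$,
$$\|M_A\|_F^2\le\operatorname{tr}(M_AM)\le\operatorname{tr}(\widehat M)/r+\|\widehat M-M\|_F=o_P(1).$$
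Given steps 1 and 2, $\xi$ is a centered Poisson sum with covariance $M_A$. By the formula for its fourth cumulants, $\|\xi\|^2$ has conditional variance
$$\sum_{i\in A}\nu_ia_i^4+2\|M_A\|_F^2\le\theta^2+2\|M_A\|_F^2 .$$
Therefore $\|\xi\|^2=V_A+o_P(1)$.

*The large columns.* Consider the neighbor graph on the pool points in $B$. A connected component is queried in full if it contains a marked point, and is missed entirely otherwise. For a component $Q$, put
$$\tau_Q=\frac{|Q|}K,\qquad V_Q=\frac1K\sum_{i\in Q,\,|a_i|\le r}a_i^2,$$
and let
$$U=\sum_QV_Q,\qquad Y=\sum_{Q\text{ missed}}\tau_QV_Q .$$
Given steps 1 and 2, $U$ has mean at most $1-V_A$ and variance at most $r^2/K=1/r$. So $U\le1-V_A+o_P(1)$.

Points in different components satisfy $|z_i^\top z_j|<r^{-3}$. Applying Cauchy–Schwarz within each component, and again to the cross terms, gives
$$\|\mu\|^2\le Y+r^{-3}\Big(\sum_Q\tau_Q\Big)U=Y+o_P(1),$$
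because $\mathbb E\sum_Q\tau_Q=\mathbb E\,\nu(B)\le r^2$.

Now condition on everything except the marks. Component $Q$ is missed with probability $(1-1/K)^{|Q|}\le e^{-\tau_Q}$. In particular $Y$ has conditional mean at most $U$, so $\|\mu\|=O_P(1)$.

For $t\ge1$, the function $\phi(x)=\max\{0,x-t+1\}$ is convex, vanishes at $0$, and is at most $e^{x-t}$. If $U>0$, Markov's and Jensen's inequalities give, under the same conditioning,
$$P(Y>tU)\le\mathbb E\,\phi(Y/U)\le\sum_Q\frac{V_Q}U\,e^{-\tau_Q}\phi(\tau_Q)\le e^{-t}.\tag{2}$$
If $U=0$, then $Y=0$ and the bound holds trivially.

*Combining the parts.* Given steps 1 and 2, $\xi$ and $\mu$ are independent, since they involve disjoint sets of columns. Conditioning also on $\mu$, the second moment of $\xi^\top\mu$ is at most $\|M_A\|_F\|\mu\|^2=o_P(1)$. Hence
$$\|\widehat v-v\|^2\le V_A+Y+o_P(1).$$
When $Y\le tU$, the right side is at most $V_A+t(1-V_A)+t\,o_P(1)\le t(1+o_P(1))$. The $o_P(1)$ term can be chosen independently of $t$, so (2) finishes the proof. ∎

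### 3.3 Descent directions from volume sampling

When $\epsilon$ is not small, we need a failure probability of about $1/(1+\epsilon)$ per $d$ labels. Volume sampling provides this.

For a size $d$ volume sample $S$ and any set $B$ of columns, the Cauchy–Binet formula gives
$$P(S\cap B=\emptyset)=\det(I-X_BX_B^\top)\le1-\lambda_{\max}(X_BX_B^\top).\tag{3}$$
The cases $|B|\le2$ show that $P(i\in S)=\ell_i$, and that the indicators of distinct $i,j$ have covariance $-(x_i^\top x_j)^2$. So for real numbers $h_i$,
$$\operatorname{Var}\Big[\sum_{i\in S}h_i\Big]=\sum_i\ell_ih_i^2-\Big\|\sum_ih_ix_ix_i^\top\Big\|_F^2\le\sum_i\ell_ih_i^2.\tag{4}$$

**Lemma 4.** *Let $0<\alpha\le1/4$ and $f=y-X^\top w\ne0$. Draw a size $d$ volume sample $S$. Let $W$ be spanned by $\sum_{i\in S}f_ix_i/\ell_i$ and by the $\min\{d,\lceil\alpha^{-6}\rceil\}$ sampled columns with the largest $|f_i|/\sqrt{\ell_i}$. Then*
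$$\min_{w+W}L\le(1-\alpha^4/4)\,L(w),$$
*except with probability at most $L^*/L(w)+3\alpha$.*

**Proof** Rescale so that $\|f\|=1$, and let $v=Xf$. Then $\|v\|^2=1-L^*/L(w)$. We must show that, with probability at least $\|v\|^2-3\alpha$, the projection of $v$ on $W$ has length at least $\alpha^2/2$. Define
$$B=\{i:|f_i|\ge\alpha^2\sqrt{\ell_i}\ \text{ and }\ |z_i^\top v|\ge\alpha^2\},\qquad g=\sum_{i\in S\setminus B}f_ix_i/\ell_i .$$
On average, at most $\alpha^{-4}$ sampled columns satisfy the first condition in $B$. So, except with probability $\alpha^2$, the space $W$ contains every $x_i$ with $i\in S\cap B$, and hence also $g$. Let $m=\mathbb E\,v^\top g=\sum_{i\notin B}f_ix_i^\top v$.

Suppose $m\ge\alpha$. By (4), $\mathbb E\|g\|^2\le2$ and
$$\operatorname{Var}[v^\top g]\le\sum_{i\notin B}\frac{f_i^2(x_i^\top v)^2}{\ell_i}\le\alpha^4\sum_i(x_i^\top v)^2+\alpha^4\sum_if_i^2\le2\alpha^4 .$$
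So, except with probability $\alpha^2+8\alpha^2+2\alpha^2\le3\alpha$, we have $g\in W$, $v^\top g\ge\alpha/2$ and $\|g\|\le1/\alpha$. The projection then has the required length.

Suppose $m<\alpha$. We may assume $\|v\|^2>3\alpha$. We have
$$\|v\|^2-\alpha\le\sum_{i\in B}f_ix_i^\top v\le\|X_B^\top v\|,$$
so $\lambda_{\max}(X_BX_B^\top)\ge\|v\|^2-2\alpha$. By (3), with probability at least $\|v\|^2-2\alpha-\alpha^2$, the space $W$ contains some $z_i$ with $i\in B$. The projection then has length at least $\alpha^2$. ∎

## 4 Linear regression with few labels and high confidence

We now state the main results. The first bounds the mean and the tail of a single estimator (proof in Section 4.1).

**Theorem 5.** *For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds. For all $X$, $\epsilon\in(0,1]$ and $T\ge1$, there is an algorithm that queries at most*
$$(1+\eta)\,\frac d\epsilon+C\Big(Td+\frac{T^2}\epsilon\Big)$$
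*labels and, for every $y$, returns $\widehat w$ with*
$$\mathbb E\,L(\widehat w)\le(1+\epsilon)L^*\qquad\text{and}\qquad P\big(L(\widehat w)>(1+t\epsilon)L^*\big)\le e^{-t}\quad\text{for all }t\in[1,T].$$

The second concerns a prescribed confidence level, and allows $\delta$ to be arbitrarily small compared with $d$ (proof in Section 4.2).

**Theorem 6.** *For every $\eta\in(0,1)$ and $\bar\epsilon\ge1$ there is a constant $C$ such that the following holds. Let $0<\epsilon\le\bar\epsilon$, $0<\delta\le1-\eta$ and $k^*=\max\{1,\ln(1/\delta)\}/\ln(1+\epsilon)$. If $d\ge C$ and $k^*\ge C$, then*
$$(1-\eta)\,dk^*\le N(d,\epsilon,\delta)\le(1+\eta)\,dk^* .$$
*The upper bound can be attained with $\mathbb E\,\widehat w=w^*$.*

The lower bounds hold in every dimension (proof in Section 4.3).

**Proposition 7.** *Consider an algorithm that uses at most $kd$ labels, where $k$ is real. Suppose that $P(R(\widehat w)>\epsilon)\le\delta$ on all problems of dimension $d$. Then:*

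- *(a) $\delta\ge(1+\epsilon)^{-k}$.*
- *(b) If $u=k\epsilon<1$, then $1-\delta\le(ue^{1-u})^{d/2}$.*
- *(c) If the algorithm is non-adaptive, then $\delta\ge\frac12(1+\epsilon)^{-k/2}e^{-\sqrt{k\epsilon}}$.*
- *(d) If it is non-adaptive and satisfies the tail bound of Theorem 5 with $\epsilon<1/8$ and $T\ge2$, then $k\ge T/(16\epsilon\ln(8T))$.*

By (a), applied with accuracy $t\epsilon$, a budget of $(1+o(1))d/\epsilon$ cannot give a tail below $e^{-(1+o(1))t}$. By (b), no nontrivial tail bound is possible at a fixed $t<1$ as $d\to\infty$, so the mean in Theorem 5 is also asymptotically optimal.

Parts (c) and (d) apply to the sampling schemes of [1–5], however their samples are repeated or post-processed. Such schemes need asymptotically twice the labels of Theorem 6 as $\delta\to0$. For the guarantee of Theorem 5 they lose a factor $\Omega(T/\log T)$, which can be $d^{1/2-o(1)}$.

### 4.1 Proof of Theorem 5

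Each algorithm below calls Fit on $\mathbb R^d$, and then on subspaces that contain the previous output. If $L^*=0$, all these calls return $w^*$ almost surely. We therefore assume $L^*>0$.

Let $r$ be a large integer depending only on $\eta$. Put $k=\lceil(1+\eta/2)/\epsilon\rceil$, $h=\lceil2T\rceil$ and $D=\lceil rT\rceil$. The algorithm is as follows.

1. Compute $w_0=\mathrm{Fit}(\mathbb R^d,1/r,h)$.
2. Run cluster sampling at $w_0$ to get $\widehat v$.
3. Assign each marked point independently and uniformly to one of $D$ blocks. Let $u_j=w_0+D\sum_{i\in\text{block }j}g_i$.
4. Let $\mathcal A=\operatorname{aff}(w_0,\,w_0+\widehat v,\,u_1,\dots,u_D)$, and return $\widehat w=\mathrm{Fit}(\mathcal A,1/(rk),h)$.

*The budget.* Draw the pool and the marks in advance, and impose two caps.

First, if more than $(1+1/r)kd+r^2kT$ points are marked, skip steps 2 and 3 and take $\mathcal A=\{w_0\}$. The number of marked points is Poisson$(kd)$. A Chernoff bound with parameter $1/r$ shows that this cap is exceeded with probability at most $e^{-rkT}$.

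Second, if the other queries of cluster sampling would exceed $\sqrt r\,(2kd/r+2r^{14}k)$, stop making them and set $\widehat v=0$. The marked points are still queried. By Lemma 3, this happens with probability at most $r^{-1/2}$.

The total number of labels is at most
$$(1+3r^{-1/2})\,kd+O(rTd+r^{15}T^2k),$$
which is within the stated budget for large $r$.

*The mean.* Let $R_0=R(w_0)$, $V=L(w_0)/k$ and $\Delta=\operatorname{dist}^2(w^*,\mathcal A)$. Define $R_1\ge0$ by $L(\widehat w)=(1+R_1)(L^*+\Delta)$. Since $w_0\in\mathcal A$, we have $\Delta\le R_0L^*\le kV$. Therefore
$$kR(\widehat w)\le(1+R_0)\,(\Delta/V+kR_1).\tag{5}$$

Given $w_0$, and before imposing the caps, the blocks are independent samples of rate $1/D$. By (1), the $u_j$ are independent and unbiased, with mean squared error at most $DV$. Their average has mean squared error at most $V$, and it lies in $\mathcal A$ unless the first cap is exceeded. So
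$$\mathbb E[\Delta/V\mid w_0]\le1+ke^{-rkT}\le1+1/r .$$
By (5) and Lemma 1,
$$k\,\mathbb E\,R(\widehat w)\le(1+1/r)(1+2/r)\le1+\eta/2\le k\epsilon .$$

*The tail.* By Lemma 1, each of $R_0$ and $kR_1$ exceeds $r^{-1/2}$ with probability at most $r^{-T}$. The first cap is also exceeded with probability at most $r^{-T}$. Let $t\in[1,T]$. Outside these three events, and for large $r$, inequality (5) shows that $R(\widehat w)>t\epsilon$ implies $\Delta>(1+\eta/3)tV$.

We bound this last event in two ways. One is Lemma 3, applied at $(1+\eta/4)t$. The other is Lemma 2, with $\sigma^2=DV$ and $x=(1+\eta/3)t/D\le2/r$, using $\ln(1+x)\ge x-x^2/2$. For large $r$ they give
$$P(R(\widehat w)>t\epsilon)\le3r^{-T}+\min\Big\{e^{-(1+\eta/4)t}+\gamma_r+r^{-1/2},\ \ 6e^{-(1+\eta/4)t}\Big\}.$$

Let $t_0=(4/\eta)\ln12$. For $t\ge t_0$ and $r\ge6e$, the second bound makes the total at most $e^{-t}$. For $t\le t_0$, the first bound does so as soon as
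$$3/r+\gamma_r+r^{-1/2}\le(1-e^{-\eta/4})\,e^{-t_0}.$$
All the conditions on $r$ depend only on $\eta$. ∎

### 4.2 Proof of Theorem 6

It suffices to prove the upper bound with factor $1+O(\eta)$, for $\eta<1/4$. The constants in $O(\eta)$ are absolute. We first iterate Lemma 4 to handle accuracies bounded away from zero.

**Lemma 8.** *Fix $\eta<1/4$ and $0<\epsilon_0\le\bar\epsilon$. For every sufficiently large $T$ there is $C$ such that, for all $d$ and all $\epsilon\in[\epsilon_0,\bar\epsilon]$,*
$$N\big(d,(1+\eta)\epsilon,e^{-T}\big)\le(1+O(\eta))\frac{dT}{\ln(1+\epsilon)}+C .$$

**Proof** Choose $\alpha\in(0,1/4]$ so that
$$q:=\frac1{1+\epsilon}+3\alpha\le(1+\epsilon)^{-(1-\eta)}\qquad\text{for all }\epsilon\in[\epsilon_0,\bar\epsilon].$$
Let $k=\lceil T/((1-2\eta)\ln(1+\epsilon))\rceil$. Start from $w_0=\mathrm{Fit}(\mathbb R^d,1,\lceil\eta k\rceil)$, which costs $O(\eta kd)$ labels for large $T$. Except with probability $(1+\bar\epsilon)^{-k}$, we have $R(w_0)\le\Lambda:=(1+\bar\epsilon)^{1/\eta}$.

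In round $j=1,\dots,k$, draw a fresh volume sample, form the space $W_j$ of Lemma 4 at $w_{j-1}$, and let $w_j=\mathrm{Fit}(w_{j-1}+W_j,a,1)$. Put $\rho=\eta\epsilon_0/(1+\epsilon_0)$. Take $a$ so small that, except with probability $(1+\bar\epsilon)^{-k}$, each of these $k$ calls is within a factor $(1+\rho)^{1/k}$ of the minimum on its subspace. The volume samples cost $kd$ labels. The cost of the calls is bounded independently of $d$.

Say that round $j$ *stalls* if $R(w_{j-1})>\epsilon$ and the conclusion of Lemma 4 fails. Given the past, this has probability at most $q$.

Suppose that neither exceptional event occurs and that $R(w_k)>(1+\eta)\epsilon$. Since $(1+\rho)(1+\epsilon)\le1+(1+\eta)\epsilon$, every iterate has $R(w_j)>\epsilon$. If $m$ rounds do not stall, then
$$L^*\le L(w_k)\le2(1+\Lambda)(1-\alpha^4/4)^mL^*.$$
So $m\le m_0:=\lceil4\alpha^{-4}\ln(2+2\Lambda)\rceil$, which does not depend on $k$. A union bound over sets of $k-m_0$ stalled rounds gives
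$$P\big(R(w_k)>(1+\eta)\epsilon\big)\le k^{m_0}q^{k-m_0}+2(1+\bar\epsilon)^{-k}.$$
For large $T$, this is at most $(1+\epsilon)^{-(1-2\eta)k}\le e^{-T}$, uniformly in $\epsilon\in[\epsilon_0,\bar\epsilon]$. ∎

A median needs half of the runs to succeed, which halves the exponent. The next lemma needs only a small fraction of them.

**Lemma 9.** *For $\eta\in(0,1)$ and $T\ge1$ there is $C$ such that, for all $d$, all $\epsilon>0$ and all integers $J\ge1$,*
$$N\big(d,(1+\eta)\epsilon,\ 3\cdot2^Je^{-(1-\eta)TJ}\big)\le J\Big[N(d,\epsilon,e^{-T})+(cd+C)(1+1/\epsilon)\Big].$$

**Proof** Let $w_1,\dots,w_J$ be the outputs of independent runs attaining $N(d,\epsilon,e^{-T})$, and let $G=\{j\ge1:R(w_j)\le\epsilon\}$. Then $|G|\ge\eta J$, except with probability $2^Je^{-(1-\eta)TJ}$. Also compute $w_0=\mathrm{Fit}(\mathbb R^d,\epsilon,J)$. It has $R(w_0)\le e^T\epsilon$, except with probability $e^{-TJ}$. Assume both events hold.

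Let $u_j$ be the unit vector along $w_j-w_0$, or zero if these points coincide. Put $D=\lceil100e^T/\eta^3\rceil$. Let $W$ be spanned by the top $\min\{d,D\}$ eigenvectors of $\sum_{j=1}^Ju_ju_j^\top$, and let $\Pi$ project onto $W^\perp$. The trace of this sum is at most $J$, so the matrix with columns $\Pi u_j$ has squared spectral norm at most $J/D$.

Let $\bar w$ be the average of the $w_j$ over $G$. By convexity, $R(\bar w)\le\epsilon$. We can write $\bar w-w_0=\sum_{j\in G}\beta_ju_j$ with $\sum_j\beta_j^2\le4e^T\epsilon L^*/|G|$. Hence
$$\|\Pi(\bar w-w_0)\|^2\le\frac{4e^T\epsilon L^*}{\eta D}\le\frac{\eta^2}{25}\,\epsilon L^* .$$
So $w_0+W$ contains a point with $R\le(1+\eta/5)^2\epsilon\le(1+\eta/2)\epsilon$.

Return $\mathrm{Fit}(w_0+W,e^{-T}b,J)$ with $b=\eta\epsilon/(2+4\epsilon)$. This costs at most $CJ(1+1/\epsilon)$ labels. Except with probability $e^{-TJ}$, it loses a further factor of at most $1+b$ in the loss, which leaves $R\le(1+\eta)\epsilon$. ∎

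*The upper bound.* Let $t=\max\{1,\ln(1/\delta)\}$. For $\epsilon\le1$ and any $T\ge1$, Theorem 5 with accuracy $\epsilon/T$ gives
$$N(d,\epsilon,e^{-T})\le\big(1+\eta+C(\eta)(\epsilon+T^2/d)\big)\frac{dT}{\ln(1+\epsilon)}.\tag{6}$$
Choose $\epsilon_0\in(0,1]$ with $C(\eta)\epsilon_0\le\eta$. Then fix $T\ge(1+\bar\epsilon)/\eta$ large enough for Lemma 8. For large $d$, (6) and Lemma 8 together give
$$N\big(d,(1+\eta)\epsilon,e^{-T}\big)\le(1+O(\eta))\frac{dT}{\ln(1+\epsilon)}\qquad\text{for all }\epsilon\le\bar\epsilon .$$

Suppose $t\ge T/\eta$. Apply Lemma 9 at accuracy $(1+\eta)\epsilon$, with
$$J=\Big\lceil\frac{t+\ln3}{(1-2\eta)T}\Big\rceil=(1+O(\eta))\frac tT .$$
Since $\ln2\le\eta T$, the failure probability is at most $e^{-t}\le\delta$. The overhead in Lemma 9 is an $O(\eta)$ fraction of the total for large $d$, because $(1+1/\epsilon)\ln(1+\epsilon)\le1+\bar\epsilon\le\eta T$. Thus $N(d,(1+\eta)^2\epsilon,\delta)\le(1+O(\eta))dk^*$. Now replace $\epsilon$ by $\epsilon/(1+\eta)^2$. By concavity of the logarithm, this increases $k^*$ by a factor of at most $(1+\eta)^2$.

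Suppose instead that $t<T/\eta$. Then a large $k^*$ forces $\epsilon\le\epsilon_0$, and (6) with $t$ in place of $T$ gives the bound for large $d$.

*Unbiasedness.* Compute $\widehat w$ as above with failure probability $(1-\eta)\delta$. Its expected loss is finite by Lemma 1, since the last subspace contains $w_0$. Independently, with probability $\eta\delta$, draw a size $d$ volume sample $S$ and replace $\widehat w$ by
$$\widehat w+\frac{w^*(S)-\widehat w}{\eta\delta}.$$
Since $\mathbb E\,w^*(S)=w^*$ [1, Proposition 7], the result is unbiased. It fails with probability at most $\delta$, and for large $k^*$ the budget grows by a factor $1+O(\eta)$. This correction can have a large variance, so we do not use it in Theorem 5.

*The lower bound.* For $\delta\le1/e$, this is Proposition 7(a). For $1/e<\delta\le1-\eta$ and large $d$, part (b) gives $N\ge(1-\eta/2)d/\epsilon$. In this case $1/\epsilon\ge k^*-1$, so $N\ge(1-\eta)dk^*$ for large $k^*$. ∎

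### 4.3 Proof of Proposition 7

Let $X$ consist of $d$ groups, where group $j$ has $m$ copies of the $j$th basis vector. If the labels in group $j$ have mean $\mu_j$ and variance $\sigma_j^2$, then
$$R(w)=\|w-\mu\|^2\Big/\sum_j\sigma_j^2.\tag{7}$$
We draw the labels of each group independently from a chosen distribution. As $m\to\infty$, their empirical means and variances converge in probability to those of the distributions. So we may use the latter in (7), at the price of an arbitrarily small increase in the accuracy and failure parameters. The bounds below do not depend on $m$, so this price vanishes in the limit. Let $s_j$ be the number of distinct labels queried in group $j$.

(a) Choose a group $j$ uniformly. Each of its labels equals $b$ with probability $p$ and is zero otherwise, where $p/(1-p)>\epsilon$. All other labels are zero.

Fix the algorithm's coins, and take the counts $s_j$ from the run in which every answer is zero. That run occurs with probability $\frac1d\sum_j(1-p)^{s_j}\ge(1-p)^k$. Its output does not depend on $b$, so (7) tends to $p/(1-p)$ as $b\to\infty$. The approximation of empirical moments is scale invariant, so it is unaffected by $b$. Averaging over the coins with Fatou's lemma gives $\delta\ge(1-p)^k$. Now let $p\downarrow\epsilon/(1+\epsilon)$.

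(b) Draw independent $\mu_j\sim\mathcal N(0,b)$, and draw the labels in group $j$ from $\mathcal N(\mu_j,1)$. Given the coins and the answers, the $\mu_j$ are independent Gaussians with precisions $s_j+1/b$. For $\lambda>0$, the conditional mean of $\exp(-\lambda\|\widehat w-\mu\|^2/2)$ is therefore at most
$$\prod_j\Big(1+\frac\lambda{s_j+1/b}\Big)^{-1/2}\le\Big(1+\frac\lambda{k+1/b}\Big)^{-d/2}.$$
Here we used that $\ln(1+\lambda/x)$ is convex and decreasing in $x$. Success means $\|\widehat w-\mu\|^2\le\epsilon d$. Markov's inequality and $b\to\infty$ give $1-\delta\le\big(e^{\lambda\epsilon}k/(k+\lambda)\big)^{d/2}$. Take $\lambda=1/\epsilon-k$.

(c) Choose a group $j$ uniformly, and set all labels outside it to zero. Non-adaptivity gives $\mathbb E\,s_j\le k$. Let $\epsilon'>\epsilon$, and let $p<1/2$ satisfy $4p(1-p)=1/(1+\epsilon')$. A fair coin decides whether the labels in group $j$ are Bernoulli$(p)$ or Bernoulli$(1-p)$. By (7), a successful output has $\widehat w_j$ on the correct side of $1/2$.

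Given $j$ and the algorithm's coins, any test errs with probability at least half the sum, over answer strings, of the smaller of the two likelihoods. This quantity equals
$$\tfrac12(1+\epsilon')^{-s_j/2}\,\mathbb E\,e^{-b|Z|},$$
where $Z$ is a sum of $s_j$ independent random signs and $b=\frac12\ln\frac{1-p}p$. We have $b\le\sinh b=\sqrt{\epsilon'}$ and $\mathbb E|Z|\le\sqrt{s_j}$. So the error probability is at least $\frac12(1+\epsilon')^{-s_j/2}e^{-\sqrt{\epsilon's_j}}$. This is convex and decreasing in $s_j$. Apply Jensen's inequality and let $\epsilon'\downarrow\epsilon$.

(d) Use a random group as in (c), with Bernoulli parameter $p=8\epsilon$ or $q=\epsilon/T$. Let $P_p$ and $P_q$ be the corresponding joint laws of $j$, the coins and the answers. Let $F$ be the event $\widehat w_j\ge3\epsilon$.

By (7), the tail bound at $t=2$ gives $P_p(F)\ge1-e^{-2}$, and the tail bound at $t=T$ gives $P_q(F)\le e^{-T}$. The data processing inequality for relative entropy yields
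$$\frac T2\le(1-e^{-2})T-\ln2\le\mathrm{KL}(P_p\,\|\,P_q)\le\mathbb E[s_j]\;p\ln\frac pq\le8k\epsilon\ln(8T).\qquad∎$$

## 5 Conclusions

The expected loss guarantee of [1] can be strengthened to an optimal mean together with an optimal exponential tail, at a budget of $(1+o(1))d/\epsilon$ labels. At a prescribed confidence, the label complexity is asymptotically $d\max\{1,\ln(1/\delta)\}/\ln(1+\epsilon)$. Adaptive queries are necessary for the first result, and for the second when $\delta$ is small.

Our upper bounds are asymptotic, and we have not optimized their large lower-order constants. They do not change the factor $d+1$ at exactly $d$ labels. It remains open to find the optimal tail when the budget is a fixed small multiple of $d$, to determine how many rounds of queries are needed, and to decide whether non-adaptive methods can attain the factor 2 in Proposition 7(c).
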